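\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Competitive Routing and Rebalancing in Payment Channel Networks with Slightly More Collateral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A payment channel network avoids the blockchain for as long as its channels hold enough collateral. When they do not, it pays for on-chain rebalancing. Varma and Maguluri showed how to keep such a network stable under balanced i.i.d.\ demand. Stability does not say whether the fees paid are close to the least possible for the collateral at hand.

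We give a deterministic online algorithm with such a guarantee for every topology and every demand sequence, when payments are divisible, fees are proportional to volume, and routing is centralized. Given $A>1$ times the collateral, it pays at most $1+O(\log^2 n\,\log^2(m\Delta))/(A-1)$ times the routing and on-chain fees of the best schedule that knows the future. Here $n$ and $m$ count agents and links, and $\Delta$ measures the spread of collaterals and fees. Thus slightly more collateral gives a polylogarithmic ratio, and polylogarithmically more gives a ratio close to one. In the worst case, the ratio is $\Omega(\sqrt n)$ without extra collateral, and no constant $A$ gives a constant ratio. For balanced i.i.d.\ demand, free off-chain routing and large collateral, we also determine the optimal on-chain fee rate up to polylogarithmic factors.
\end{abstract}

\section{Introduction}
Two users of a blockchain can lock collateral in a payment channel and then pay each other without recording each payment. A network of channels, such as Lightning \cite{lightning}, extends this to any two users joined by a path. The net amount sent through a channel can never exceed its collateral. Once a channel reaches this limit, the network must route around it or settle part of the imbalance on the blockchain.

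Suppose that Alice has paid Chris through Bob until both channels are exhausted. A single on-chain transfer from Alice to Chris restores both. If Chris is about to pay Bob a large amount, however, the second channel would have recovered for free, and restoring it early only makes it run out sooner in the other direction. In a large network every transfer affects many cuts at once, and the right choice depends on payments that have not arrived.

Varma and Maguluri \cite{vm} treated routing and on-chain rebalancing as one control problem. For i.i.d.\ demand in the capacity region, their MaxWeight policy rebalances at rate $O(\delta)$ and has mean backlog $O(1/\delta^2)$. They discuss the tradeoff between these quantities, and they ask for a tractable closed loop policy, since theirs solves an NP-hard path problem. Behind this is a more basic question. \emph{For a given network, given collateral and whatever demand occurs, can an online algorithm pay nearly the least possible fees?} We show that it can, if it holds a little more collateral than the benchmark.

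\textbf{Main Contributions:} Throughout, payments are divisible, fees are proportional to volume, and a central controller may route along any paths.
\begin{enumerate}
\item For every network and every $A>1$, we give a deterministic algorithm that uses $A$ times the collateral and pays at most $1+2\kappa^2/(A-1)$ times the offline optimum, where $\kappa=O(\log n\log(m\Delta))$ (Theorem~\ref{thm:main}). There is no stochastic assumption and no additive term. The algorithm solves one semidefinite program in advance, and one convex quadratic program and one minimum cost flow problem per slot. All have polynomial size.
\item We prove that the factor $1/(A-1)$ is optimal up to logarithms when $A-1$ is a small multiple of $n^{-1/2}$. We also prove that every constant $A$ forces a ratio of $(\log n)^{\Omega(1/A)}$ on some networks (Proposition~\ref{prop}).
\item The main tool is a quadratic Lyapunov function adapted to the collaterals and the fees at the same time (Lemma~\ref{lem:main}). It is built from the matrix geometric mean of two electrical networks.
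\item For balanced i.i.d.\ demand and free off-chain routing, we give a formula for the optimal on-chain fee rate at large collateral, accurate up to powers of $\kappa$ (Theorem~\ref{thm:stoch}).
\end{enumerate}

\textbf{Notation:} The unit vector of agent $i$ is $\mathbf 1_i$, and $b_{ij}=\mathbf 1_i-\mathbf 1_j$. For a matrix $M$, we write $|M|$ for its entrywise absolute value and $\|M\|$ for its spectral norm.

\section{Related Work}
We discuss payment networks, convex body chasing and electrical flows in turn.

Network-wide routing has been analyzed for fluid or stationary demand in \cite{spider,celer,vm,sh}. The states that a network can reach off-chain are studied in \cite{dandekar,pickhardt}. Competitive analysis has concentrated on one channel or one pool of collateral. Avarikioti et al.\ \cite{avarikioti} prove impossibility results for admission to a channel. Bastankhah et al.\ \cite{bastankhah} and Bienkowski et al.\ \cite{bienkowski} obtain logarithmic ratios for a single channel, and Almashaqbeh et al.\ \cite{almashaqbeh} study the replenishment of collateral. These papers treat indivisible payments or fixed charges, which we do not. To our knowledge, no subpolynomial competitive ratio was known for routing and rebalancing in a general network.

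Our problem is an instance of convex body chasing \cite{fl}. Sellke's algorithm \cite{sellke} therefore gives ratio $O(m)$ with no extra collateral. Bhattacharya, Buchbinder, Levin and Saranurak \cite{bbls} obtain a logarithmic ratio for packing and covering constraints, if the packing constraints may be violated by a factor $1+\epsilon$. That result does not apply here, because flows are signed and money must be conserved exactly. Our first lower bound has the same shape as one of theirs. Our second adapts the filling strategy for cup games \cite{ds}.

Schild, Rao and Srivastava \cite{srs} proved that electrical flows are localized, and we use the sharp bound of Gurel-Gurevich, Nachmias and Sachdeva \cite{ggns}. The idea of combining localization with adversarially chosen edge weights comes from oblivious routing \cite{ghrss,ghrs}. Those papers control one norm of the flow at a time, whereas we must link a weighted $\ell_\infty$ norm to an unrelated weighted $\ell_1$ norm. The matrix geometric mean and its integral representation are classical \cite{ka}. Our update projects onto a moving convex set, as in Moreau's sweeping process \cite{moreau}. Its drift analysis resembles that of online gradient descent against a moving comparator \cite{zinkevich}.

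\section{Model and Definitions}
This section defines the model and the benchmark, and then states what no online algorithm can achieve.

\subsection{The Model}
The network is a connected loopless multigraph with a set $V$ of $n\ge2$ agents and a set $J=E\sqcup F$ of $m\ge2$ links.
\begin{itemize}
\item A link $e\in E$ is a \emph{channel}. It has collateral $c_e>0$ on each side and a routing fee $\ell_e\ge0$ per unit.
\item A link $e\in F$ is a permitted \emph{on-chain transfer}. It has no limit and a fee $\ell_e>0$ per unit.
\end{itemize}
We assume that $E$ is nonempty and that some fee is positive. Let $\Delta=c_{\max}\ell_{\max}/(c_{\min}\ell_{\min})$, where $\ell_{\min}$ is the smallest positive fee.

Orient the links arbitrarily, and let $B$ be the matrix whose column for a link from $i$ to $j$ is $b_{ij}$. A flow is a vector $y\in\R^J$, and $By$ is its divergence. The \emph{circulations} form the space $\Z=\ker B$. Those supported on $F$ form the subspace $\Z_F$. The \emph{load} and the \emph{fee} of a flow are the seminorms
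\[
\|y\|_c=\max_{e\in E}\frac{|y_e|}{c_e},\qquad \|y\|_\ell=\sum_{e\in J}\ell_e|y_e| .
\]

In slot $t$, agent $i$ asks to pay $a_{ij}(t)\ge0$ to agent $j$. The net demand is $a(t)=\sum_{i\ne j}a_{ij}(t)b_{ij}$, and we put $\bar a(t)=\sum_{s\le t}a(s)$. After seeing $a(t)$, the controller chooses a flow $y(t)$ with $By(t)=a(t)$ and pays $\|y(t)\|_\ell$. The state evolves as
\[
z(t)=z(t-1)+y(t),\qquad z(0)=0 .
\]
For a channel $e$, the entry $z_e(t)$ is its imbalance.

Rebalancing each channel separately at unit cost, as in \cite{vm}, corresponds to free channels with a parallel copy of $E$ as $F$. Direct on-chain payments correspond to taking all pairs as $F$. As in \cite[Sec.~VI]{vm}, every payment settles in the slot in which it arrives. Unlike in the queueing model of that paper, opposite flows in a slot cancel, gross service is not capped, and existing imbalance may be rerouted. The case $F=\emptyset$ is allowed. It is the problem of maintaining a capacitated flow under changing demands with the least total change.

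\subsection{Competitiveness and Its Limits}
\begin{definition}[Offline Optimum]
A schedule has \emph{collateral factor} $A$ if $\|z(t)\|_c\le A$ for all $t$. A demand sequence is \emph{feasible} if some schedule serves it with factor $1$. The least total fee of such a schedule over the first $T$ slots is $\OPT(T)$.
\end{definition}
If $(V,F)$ is connected, every sequence is feasible.

\begin{definition}[Competitiveness]
An online algorithm is $(A,R)$-competitive if it serves every feasible sequence with collateral factor $A$, and its expected fee over $T$ slots is at most $R\cdot\OPT(T)$ plus a constant that is independent of the sequence and of $T$.
\end{definition}

\begin{proposition}\label{prop}
Let channels be free, and let every pair of agents have an on-chain link of fee $1$. The following bounds hold for every $(A,R)$-competitive algorithm, including randomized ones.
\begin{enumerate}
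\item[(a)] Let $n$ be a power of two, and let $E$ be the complete graph with unit collateral. If $1\le A\le1+1/(22\sqrt n)$, then $R\ge\sqrt n/44$.
\item[(b)] For every $A\ge1$ there are arbitrarily large trees of channels, with $\Delta\le n$, on which $R\ge(\ln n)^{1/(21A)}/16$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~A. By (a), a subpolynomial ratio requires extra collateral. By (b), a power of $\log n$ is the best that any constant factor can give. The next section attains such a ratio.

\section{Competitive Routing}
We first describe the algorithm and then bound its fees by a Lyapunov argument.

\subsection{Routing Algorithm}
Define the set of \emph{prices}
\[
P=\{p\in\R^J:\ |p_e|\le\ell_e\ \text{for all } e\in J,\quad p\perp\Z_F\}.
\]
Linear programming duality gives, for every flow $y$,
\begin{equation}\label{eq:dual}
\max_{p\in P}\ip{p}{y}=\min_{\gamma\in\Z_F}\|y+\gamma\|_\ell .
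\end{equation}
The algorithm uses two symmetric $J\times J$ matrices $H$ and $L$. They depend only on the network and are supplied by Lemma~\ref{lem:main} below. Put
\[
\kappa=6\ln n\,\ln(2m^3\Delta),\qquad Q=\begin{pmatrix}H&I\\ I&L\end{pmatrix}.
\]

\begin{algorithm}
\caption{Routing and Rebalancing}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} $A>1$ and $\theta=(A-1)/\kappa$
\STATE \textbf{State:} $w(t)=(\zeta(t),p(t))\in\R^J\times\R^J$, with $w(0)=0$
\STATE \textbf{Input:} $w(t-1)$ and $\bar a(t)$
\STATE $K(t)=\{(\zeta,p):\ B\zeta=\bar a(t),\ \|\zeta\|_c\le1,\ p\in\theta P\}$
\STATE $w(t)\in\arg\min_{w\in K(t)}\,(w-w(t-1))^\top Q\,(w-w(t-1))$
\STATE $\hat y(t)=\zeta(t)-\zeta(t-1)+L\,(p(t)-p(t-1))$
\STATE \textbf{Output:} $y(t)=\hat y(t)+\gamma$, where $\gamma\in\Z_F$ minimizes the fee
\end{algorithmic}
\end{algorithm}

The algorithm keeps the channel imbalances in the form $\zeta+Lp$. The first part fits within the original collateral. The second is a circulation that occupies the extra collateral and is steered by the prices. In each slot the pair moves as little as it can, as measured by $Q$. The last line replaces the on-chain transfers by the cheapest ones with the same net effect. We treat the solutions of all convex programs as exact.

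\subsection{Competitive Ratio}
\begin{theorem}\label{thm:main}
For every network, every $A>1$ and every feasible demand sequence, Algorithm~\ref{alg} has collateral factor $A$ and satisfies, for all $T$,
\[
\sum_{t=1}^T\|y(t)\|_\ell\ \le\ \Big(1+\frac{2\kappa^2}{A-1}\Big)\OPT(T).
\]
\end{theorem}
The choice $A=1+\epsilon$ gives ratio $1+2\kappa^2/\epsilon$. The choice $A=1+2\kappa^2/\epsilon$ gives ratio $1+\epsilon$. On the network of Proposition~\ref{prop}(a) with $A=1+1/(22\sqrt n)$, the ratio is $O(\sqrt n\log^4n)$, against a lower bound of $\Omega(\sqrt n)$. The guarantee holds on each sample path, so it also covers correlated, nonstationary and adaptively chosen demand.

The topology enters only through the next lemma. It says that $H$ turns circulations of small load into small prices, that $L$ turns small prices into circulations of small load, and that $H$ dominates the inverse of $L$ where it matters.

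\begin{lemma}\label{lem:main}
Every network has symmetric matrices $H,L\in\R^{J\times J}$ with $BL=0$ such that
\begin{enumerate}
\item[(i)] $|(Hv)_f|\le\kappa\,\ell_f\|v\|_c$ for all $v\in\Z$ and $f\in J$;
\item[(ii)] $\|Lp\|_c\le\kappa$ for all $p\in P$;
\item[(iii)] $v^\top Hv+2\ip{v}{p}+p^\top Lp\ge0$ for all $v\in\Z$ and $p\in\operatorname{span}P$.
\end{enumerate}
They can be obtained from a semidefinite program of size polynomial in $m$.
\end{lemma}

Complete proofs of the theorem and the lemma are in Appendices~B and~C. We outline them here.

\begin{proof}[Sketch of the Proof of Lemma~\ref{lem:main}]
The argument has four steps.
\begin{itemize}
\item By convexity, it suffices to satisfy any given weighted average of the constraints (i) and (ii).
\item The weights define two sets of resistances, one from the collaterals and one from the fees. We let $H$ be the geometric mean of their energy forms on $\Z$, and $L$ its inverse. This gives (iii).
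\item The weighted averages of (i) and (ii) then coincide. Both are bounded by an integral over the electrical networks that mix the two sets of resistances.
\item Localization bounds the integrand by $O(\log n)$, and only $O(\log(m\Delta))$ scales of the mixture contribute.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Sketch of the Proof of Theorem~\ref{thm:main}]
Part (ii) of the lemma bounds the collateral. For the fees, let $z^*$ be the state of an offline schedule. The Lyapunov function is half the squared $Q$-distance from $w(t)$ to $(z^*(t),0)$, which is nonnegative by (iii). Each unit of online fee lowers it by at least $\theta$. By (i), each unit of offline fee raises it by at most $\theta+2\kappa$.
\end{proof}

The Lyapunov function of \cite{vm} is a sum of terms for individual channels. Here $H$ and $L$ couple distant links, which lets one transfer be credited with relieving many channels.

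\section{The Stochastic Analysis}
We now return to the demand model of \cite{vm} and ask how large the optimal fee rate is. Assume that channels are free and that $(V,E)$ and $(V,F)$ are both connected. Let the $a_{ij}(t)$ be independent across pairs and i.i.d.\ over time, with finite variances $\sigma_{ij}^2$. Assume that demand is balanced, meaning $\E[a(t)]=0$. Let $\Gamma(A)$ be the infimum of $\limsup_T\frac1T\sum_{t\le T}\E\|y(t)\|_\ell$ over online algorithms with collateral factor $A$.

Let $\OPT_{ij}(\mu)$ be the optimum for a single payment of size $\mu$ from $i$ to $j$. This is a minimum cost flow problem. Define
\[
\rho_{ij}=\sup_{\mu>0}\frac{\OPT_{ij}(\mu)}{\mu^2},\qquad \Psi=\sum_{i\ne j}\sigma_{ij}^2\,\rho_{ij}.
\]

\begin{theorem}\label{thm:stoch}
Under these assumptions, the expected fee per slot of Algorithm~\ref{alg}, averaged over any horizon, is at most $\kappa^3\Psi/(A-1)$. Conversely,
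\[
\liminf_{A\to\infty}A\,\Gamma(A)\ \ge\ \Psi/\kappa^2 .
\]
\end{theorem}
The proof is in Appendix~D. The point of the theorem is its dependence on the network. Up to powers of $\kappa$, each pair of agents contributes separately, in proportion to its variance, as in Kingman's bound for a single queue. For example, suppose that all pairs have on-chain links of fee $1$, and let $c(i,j)$ be the least collateral in a cut that separates $i$ from $j$. Then $\OPT_{ij}(\mu)=\max\{0,\mu-c(i,j)\}$, so $\Psi=\sum_{i\neq j}\sigma_{ij}^2/(4c(i,j))$.

\section{Conclusion and Future Work}
For divisible payments and proportional fees, a small surplus of collateral makes up for not knowing future demand, up to a polylogarithmic factor, on every network. Both the surplus and a power of $\log n$ are necessary.

We have not determined the right power of the logarithm, or whether the dependence on $\Delta$ is needed. Fixed charges per on-chain transaction and indivisible payments lie outside our model. Finally, $H$ and $L$ may be dense, and a sparse or distributed version would be needed for very large networks.

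\begin{thebibliography}{99}
\bibitem{lightning} J.~Poon and T.~Dryja, ``The Bitcoin Lightning network: Scalable off-chain instant payments,'' 2016.
\bibitem{vm} S.~M. Varma and S.~T. Maguluri, ``Throughput optimal routing in blockchain based payment systems,'' arXiv:2001.05299, 2020.
\bibitem{spider} V.~Sivaraman et al., ``High throughput cryptocurrency routing in payment channel networks,'' in \emph{NSDI}, 2020.
\bibitem{celer} M.~Dong, Q.~Liang, X.~Li, and J.~Liu, ``Celer Network: Bring Internet scale to every blockchain,'' arXiv:1810.00037, 2018.
\bibitem{sh} S.~Sankagiri and B.~Hajek, ``Pricing for routing and flow-control in payment channel networks,'' arXiv:2502.20203, 2025.
\bibitem{dandekar} P.~Dandekar, A.~Goel, R.~Govindan, and I.~Post, ``Liquidity in credit networks: A little trust goes a long way,'' in \emph{ACM EC}, 2011.
\bibitem{pickhardt} R.~Pickhardt, ``A mathematical theory of payment channel networks,'' arXiv:2601.04835, 2026.
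\bibitem{avarikioti} G.~Avarikioti, K.~Besic, Y.~Wang, and R.~Wattenhofer, ``Online payment network design,'' arXiv:1908.00432, 2019.
\bibitem{bastankhah} M.~Bastankhah, K.~Chatterjee, M.~A. Maddah-Ali, S.~Schmid, J.~Svoboda, and M.~Yeo, ``Online admission control and rebalancing in payment channel networks,'' arXiv:2209.11936, 2022.
\bibitem{bienkowski} M.~Bienkowski, J.~Dallot, D.~Danelski, M.~Pacut, and S.~Schmid, ``Competitive transaction admission in PCNs: Online knapsack with positive and negative items,'' arXiv:2604.08205, 2026.
\bibitem{almashaqbeh} G.~Almashaqbeh, S.~Chen, and A.~Russell, ``Competitive policies for online collateral maintenance,'' arXiv:2406.17121, 2024.
\bibitem{fl} J.~Friedman and N.~Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol.~9, 1993.
\bibitem{sellke} M.~Sellke, ``Chasing convex bodies optimally,'' in \emph{SODA}, 2020.
\bibitem{bbls} S.~Bhattacharya, N.~Buchbinder, R.~Levin, and T.~Saranurak, ``Chasing positive bodies,'' in \emph{FOCS}, 2023.
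\bibitem{ds} P.~Dietz and D.~Sleator, ``Two algorithms for maintaining order in a list,'' in \emph{STOC}, 1987.
\bibitem{srs} A.~Schild, S.~Rao, and N.~Srivastava, ``Localization of electrical flows,'' in \emph{SODA}, 2018.
\bibitem{ggns} O.~Gurel-Gurevich, A.~Nachmias, and S.~Sachdeva, ``A tight bound on localization of electrical flows,'' preprint, 2026.
\bibitem{ghrss} G.~Goranci, M.~Henzinger, H.~R\"acke, S.~Sachdeva, and A.~R. Sricharan, ``Electrical flows for polylogarithmic competitive oblivious routing,'' in \emph{ITCS}, 2024.
\bibitem{ghrs} G.~Goranci, M.~Henzinger, H.~R\"acke, and A.~R. Sricharan, ``Single electrical routing is an optimal oblivious routing,'' arXiv:2612.36280, 2026.
\bibitem{ka} F.~Kubo and T.~Ando, ``Means of positive linear operators,'' \emph{Math. Ann.}, vol.~246, 1980.
\bibitem{moreau} J.~J. Moreau, ``Evolution problem associated with a moving convex set in a Hilbert space,'' \emph{J. Differential Equations}, vol.~26, 1977.
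\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\subsection{Proof of Proposition~\ref{prop}}
The expected flow of a randomized algorithm defines a deterministic algorithm. By convexity, its collateral factor and its fee are no larger. We may therefore assume that the algorithm is deterministic.

Let $u(t)$ be the divergence of the on-chain part of $y(t)$, and let $\bar u(t)=\sum_{s\le t}u(s)$. The least fee for $u(t)$ is $\|u(t)\|_1/2$. The channel imbalances have divergence $\bar a-\bar u$. The adversary may set $\bar a(t)$ to any vector whose entries sum to zero. Stars denote offline quantities.

\begin{proof}[Proof of (a)]
Put $\epsilon=A-1$. Let $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{n-1}\in\{\pm1\}^V$ be the rows of a Hadamard matrix. The demand consists of independent phases. In each phase, draw $\omega$ uniformly from $[-n/4,n/4]^V$. For $k=1,\dots,n-1$, round $k$ has two slots, one for each sign in
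\[
\bar a=\frac{\ip{\chi_k}{\omega}}{n}\chi_k\pm\frac n2\chi_k .
\]

\emph{Offline fee.} In the first slot of the phase, set $\bar u^*=\omega-\ip{\chi_0}{\omega}\chi_0/n$. Since $\|\bar u^*\|_1\le\sqrt n\|\omega\|_2\le n^2/4$ in every phase, this costs at most $n^2/4$.

In round $k$, the vector $\chi_k$ splits $V$ into two halves. We have $\bar a-\bar u^*=\pm\frac n2\chi_k+\omega'-\omega$, where $\omega'$ equals the mean of $\omega$ on each half. Saturating the channels between the halves gives divergence $\pm\frac n2\chi_k$. Within each half, put imbalance $2(\omega_j-\omega_i)/n\in[-1,1]$ from $i$ to $j$. This gives divergence $\omega'-\omega$. So the schedule has factor $1$ and pays nothing more in the phase.

\emph{Online fee.} There are $n^2/4$ channels between the halves, so $|\ip{\chi_k}{\bar a-\bar u}|\le An^2/2$. Hence $\ip{\chi_k}{\bar u-\omega}\ge-\epsilon n^2/2$ in one slot of round $k$, and $\ip{\chi_k}{\bar u-\omega}\le\epsilon n^2/2$ in the other. Let $\bar u^{(k)}$ be the value of $\bar u$ before the round, and put $Y_k=\ip{\chi_k}{\omega-\bar u^{(k)}}/\sqrt n$. The fee in the round is at least $\frac12(\sqrt n|Y_k|-\epsilon n^2/2)$.

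Condition on the earlier phases. Let $X_k=\ip{\chi_k}{\omega}/\sqrt n$, and let $\Ent$ denote differential entropy. The vector $\bar u^{(k)}$ is a function of $X_1,\dots,X_{k-1}$, so $\Ent(Y_k)\ge\Ent(X_k\mid X_1,\dots,X_{k-1})$. The map from $\omega$ to $X$ is orthogonal, and $X_0$ has variance $n^2/48$. Therefore
\[
\sum_{k=1}^{n-1}\Ent(Y_k)\ge\Ent(\omega)-\Ent(X_0)\ge n\ln\frac n2-\frac12\ln\frac{2\pi en^2}{48}\ge(n-1)\ln\frac n4 .
\]
The Laplace law maximizes entropy for a given absolute mean, so $\E|Y_k|\ge e^{\Ent(Y_k)}/(2e)$. The inequality of arithmetic and geometric means now gives $\sum_k\E|Y_k|\ge(n-1)n/(8e)$.

Since $\epsilon\le1/(8e\sqrt n)$, the expected fee per phase is at least $(n-1)n^{3/2}/(32e)$. Letting the number of phases grow, we obtain $R\ge(n-1)/(8e\sqrt n)\ge\sqrt n/44$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix an integer $r\ge2$, and put $g=\lceil4A\rceil+2$, $k=r^g$ and $N=gk$. The channels form the complete $k$-ary tree of depth $N$. Label the channels from each node to its children by $1,\dots,k$. A channel at depth $d\in\{1,\dots,N\}$ has collateral $g^{d-1}$. The channels with depth $d$ and label $i$ form \emph{group} $(d,i)$, whose total collateral is $C_d=(gk)^{d-1}$.

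For $x\in\R^V$ with sum zero, let $x[e]$ be the sum of $x$ over the subtree below $e$. These numbers can be prescribed freely and determine $x$. Let $x[d,i]$ be their sum over a group. The collateral constraint reads $|\bar a[e]-\bar u[e]|\le Ac_e$. For each $d$, the fee in slot $t$ is at least $\frac12\sum_i|u(t)[d,i]|$.

\emph{Labels.} Divide time into \emph{$d$-blocks} of $C_d$ slots, for $1\le d\le N+1$. A $(d+1)$-block consists of $gk$ $d$-blocks. We split these into $2g$ consecutive \emph{rounds of depth $d$}, and label them using sets $\{1,\dots,k\}=S_0\supset S_1\supset\dots\supset S_g$ with $|S_j|=k/r^j$. For $j\le g$, round $j$ has one $d$-block for each label in $S_j$. Round $g+j$ has one for each label outside $S_j$. Thus each label occurs at most once per round, and exactly $g$ times per $(d+1)$-block. The sets are chosen below, afresh in each $(d+1)$-block.

\emph{Offline schedule and demand.} In each slot, the labels of the current blocks specify a leaf. The offline schedule sends one unit on-chain from that leaf to the root, at fee $1$. By induction on $d$, during a $d$-block the leaf lies below each node of depth $d-1$ exactly $g^{d-1}$ times. Hence a $d$-block with label $i$ raises $\bar u^*[e]$ by $c_e$ for each $e$ in group $(d,i)$.

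For a channel $e$ of depth $d$, let $\bar a[e]$ be $c_e$ times the number of rounds of depth $d$ that ended before the current slot and contained the label of $e$. Then $0\le\bar u^*[e]-\bar a[e]\le c_e$, so the offline schedule has factor $1$.

The demand up to the end of a round does not depend on the labels in that round. The adversary can therefore choose $S_j$ when round $j$ ends. It takes the $k/r^j$ labels $i\in S_{j-1}$ with the least \emph{movement} $\sum_t|u(t)[d,i]|$ during the round.

\emph{Online fee.} Call round $j\le g$ \emph{costly} if some label in $S_j$ has movement at least $C_d/2$. In that case so do the $(r-1)|S_j|$ labels in $S_{j-1}\setminus S_j$. The round has $|S_j|C_d$ slots, so its average fee per slot is at least $(r-1)/4$.

Every $(d+1)$-block contains a costly round of depth $d$. Otherwise, take $i\in S_g$. From the first slot of round $1$ to the last slot of round $g$, the value $\bar a[d,i]$ rises by $(g-1)C_d$, while $\bar u[d,i]$ changes by less than $gC_d/2$. Their difference rises by more than $(g/2-1)C_d\ge2AC_d$, which violates the collateral constraint.

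In a $(d+1)$-block, select one costly round of depth $d$ and recurse in the $d$-blocks outside it. The selected rounds are disjoint and leave at most a fraction $(1-1/(gk))^d$ of the slots uncovered. For $d=N$ this is below $1/2$. The average online fee is therefore at least $(r-1)/8$ in every $(N+1)$-block, and so $R\ge r/16$.

Finally, $n\le2k^N$ and $6\le g\le7A$. Hence $\ln n\le1+g^2r^g\ln r\le r^{3g}\le r^{21A}$. Also $\Delta=g^{N-1}\le n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{The algorithm is well defined.} The polyhedron $K(t)$ is nonempty because the demand is feasible. Differences of its points lie in $\mathcal S=\Z\times\operatorname{span}P$. By Lemma~\ref{lem:main}(iii), $Q$ is positive semidefinite on $\mathcal S$, so the objective is convex on $K(t)$. For $\gamma\in\Z_F$ we have $H\gamma=0$ by (i), and $\gamma\perp P$. The objective is thus invariant under $\Z_F\times\{0\}$. Modulo this subspace $K(t)$ is compact, so a minimizer exists.

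\emph{Collateral.} Since $BL=0$, we have $By(t)=a(t)$. On channels, $z(t)$ agrees with $\zeta(t)+Lp(t)$. By (ii), $\|z(t)\|_c\le1+\kappa\theta=A$.

\emph{Fees.} Let $y^*$ be any schedule with factor $1$, and let $z^*$ be its state. Put
\[
d(t)=w(t)-(z^*(t),0)\in\mathcal S,\qquad \Phi(t)=\tfrac12d(t)^\top Qd(t)\ge0,\qquad \delta(t)=w(t)-w(t-1).
\]
For every $q\in\theta P$, the point $(z^*(t),q)$ lies in $K(t)$. First order optimality of $w(t)$ gives $((z^*(t),q)-w(t))^\top Q\delta(t)\ge0$. Equivalently,
\[
d(t)^\top Q\delta(t)\le(0,q)^\top Q\delta(t)=\ip{q}{\hat y(t)} .
\]
Minimizing over $q$ and using \eqref{eq:dual} and $P=-P$, we get
\begin{equation}\label{eq:step}
d(t)^\top Q\delta(t)\le-\theta\|y(t)\|_\ell .
\end{equation}
Now $d(t)-d(t-1)=\delta(t)-(y^*(t),0)$. By convexity on $\mathcal S$,
\begin{align*}
\Phi(t)-\Phi(t-1)&\le d(t)^\top Q\,(d(t)-d(t-1))\\
&=d(t)^\top Q\delta(t)-\ip{H(\zeta(t)-z^*(t))+p(t)}{y^*(t)}\\
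&\overset{*}{\le}-\theta\|y(t)\|_\ell+(2\kappa+\theta)\|y^*(t)\|_\ell .
\end{align*}
Step $(*)$ uses \eqref{eq:step}, the bound $|p_e(t)|\le\theta\ell_e$, and (i) for the circulation $\zeta(t)-z^*(t)$, whose load is at most $2$. Sum over $t\le T$, and use $\Phi(0)=0$ and $\Phi(T)\ge0$. Dividing by $\theta=(A-1)/\kappa$ proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}
We use one result from the literature.

\begin{lemma}[Localization \cite{ggns}; see also {\cite[Lemma 3]{ghrs}}]\label{lem:loc}
Let $B$ be the incidence matrix of a connected graph on $n$ vertices, and let $D$ be a positive diagonal matrix of edge resistances. Let $\Pi$ be the orthogonal projection onto the range of $D^{-1/2}B^\top$. Then $\||\Pi|\|\le2\ln n$.
\end{lemma}
Parallel edges cause no difficulty. Merge them by adding conductances, and let $\Pi'$ be the projection for the merged graph. Then $|\Pi|=S|\Pi'|S^\top$, where $S_{ee'}$ is the square root of the share of $e$ in the conductance of the merged edge $e'$. The columns of $S$ are orthonormal, so the bound is unchanged.

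\begin{proof}[Proof of Lemma~\ref{lem:main}]
\emph{Step 1: reduction to a weighted average.} Let $\mathcal D$ be the set of triples $(H,L,W)$ of $J\times J$ matrices with the following properties:
\begin{itemize}
\item $H$ and $L$ are symmetric, $BL=0$, and (iii) holds;
\item $Hv=Wv$ for all $v\in\Z$;
\item $W_{fe}=0$ unless $\ell_f>0$ and $e\in E$.
\end{itemize}
This set is convex. On it, define the convex functions
\[
\varphi_e=\frac1{c_e}\sum_{f\in J}|L_{ef}|\ell_f\quad(e\in E),\qquad
\psi_f=\frac1{\ell_f}\sum_{e\in E}|W_{fe}|c_e\quad(\ell_f>0).
\]
If all of them are at most $\kappa$, then (i) and (ii) hold. Finding such a triple is a semidefinite feasibility problem of polynomial size.

Suppose that it has no solution. The vectors that dominate $(\varphi,\psi)$ for some triple form a convex set, and this set misses the orthant of vectors with all entries below $\kappa$. Separating the two sets gives nonnegative weights $\nu_e,\nu'_f$ of total mass one such that
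\begin{equation}\label{eq:sep}
\sum_e\nu_e\varphi_e+\sum_f\nu'_f\psi_f\ge\kappa\quad\text{on all of }\mathcal D .
\end{equation}
For any such weights, we construct a triple in $\mathcal D$ that violates \eqref{eq:sep}.

\emph{Step 2: the geometric mean.} Extend the weights by zero to all links. For $e\in J$ put $\xi_e=\nu_e+1/(2m)$ and $\eta_e=\nu'_e+1/(2m)$. Then $\sum_e\xi_e+\sum_e\eta_e=2$, so
\begin{equation}\label{eq:mass}
\Big(\sum_e\xi_e\Big)\Big(\sum_e\eta_e\Big)\le1 .
\end{equation}
Let $D_1$ be diagonal with entries $\xi_e/c_e^2$ on $E$ and $0$ on $F$. Let $D_2$ be diagonal with entries $\ell_e^2/\eta_e$. Since $D_1+D_2$ is positive definite, $\Z$ has a basis $(v_i)$ that is orthogonal for both forms. Put
\[
\alpha_i=(v_i^\top D_1v_i)^{1/2},\qquad\beta_i=(v_i^\top D_2v_i)^{1/2},\qquad\mathcal I=\{i:\alpha_i\beta_i>0\},
\]
and define
\[
L=\sum_{i\in\mathcal I}\frac{v_iv_i^\top}{\alpha_i\beta_i},\qquad
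H=\sum_{i\in\mathcal I}\frac{\alpha_i}{\beta_i^3}\,D_2v_iv_i^\top D_2,\qquad W=D_2LD_1 .
\]
Symmetry, the identity $BL=0$ and the zero pattern of $W$ are immediate. Both $Hv_i$ and $Wv_i$ equal $(\alpha_i/\beta_i)D_2v_i$ for $i\in\mathcal I$, and both vanish for $i\notin\mathcal I$.

If $i\notin\mathcal I$, then $v_i$ is supported on $F$ or on the links of fee zero. In either case $v_i\perp P$. So for $v=\sum_ix_iv_i$ and $p\in\operatorname{span}P$, the expression in (iii) equals
\[
\sum_{i\in\mathcal I}\frac{(\alpha_i\beta_ix_i+\ip{v_i}{p})^2}{\alpha_i\beta_i}\ge0 .
\]
Hence the triple lies in $\mathcal D$.

Let $U=D_1^{1/2}LD_2^{1/2}$. Substituting the definitions and using \eqref{eq:mass},
\begin{equation}\label{eq:avg}
\sum_{e\in E}\xi_e\varphi_e=\sum_{f:\,\ell_f>0}\eta_f\psi_f=\sum_{e\in E,\,f\in J}\frac{\xi_e\ell_f}{c_e}|L_{ef}|=\sum_{e,f}\sqrt{\xi_e\eta_f}\,|U_{ef}|\le\||U|\| .
\end{equation}
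It remains to show that $2\||U|\|<\kappa$.

\emph{Step 3: an integral of electrical projections.} For $s>0$, let $D(s)=sD_1+s^{-1}D_2$, and let $\Pi_s$ be the projection in Lemma~\ref{lem:loc} for these resistances. Then $I-\Pi_s$ is the orthogonal projection onto $D(s)^{1/2}\Z$, so
\[
I-\Pi_s=\sum_i\frac{D(s)^{1/2}v_iv_i^\top D(s)^{1/2}}{s\alpha_i^2+s^{-1}\beta_i^2}.
\]
Define
\[
U_s=\big(sD_1D(s)^{-1}\big)^{1/2}\,(I-\Pi_s)\,\big(s^{-1}D_2D(s)^{-1}\big)^{1/2}.
\]
The outer factors are diagonal with entries in $[0,1]$. Lemma~\ref{lem:loc} therefore gives
\begin{equation}\label{eq:mid}
\||U_s|\|\le1+2\ln n .
\end{equation}

For $i\in\mathcal I$, put $\lambda_i=\beta_i/\alpha_i$, $o_i=D_1^{1/2}v_i/\alpha_i$ and $o'_i=D_2^{1/2}v_i/\beta_i$. Each of the families $(o_i)$ and $(o'_i)$ is orthonormal. The terms with $i\notin\mathcal I$ vanish in $U_s$, because $D_1^{1/2}v_i=0$ or $D_2^{1/2}v_i=0$. Thus
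\begin{equation}\label{eq:svd}
U_s=\sum_{i\in\mathcal I}\frac{o_io_i'^{\top}}{s/\lambda_i+\lambda_i/s},\qquad
U=\sum_{i\in\mathcal I}o_io_i'^{\top}=\frac2\pi\int_0^\infty U_s\,\frac{ds}s .
\end{equation}

\emph{Step 4: the range of scales.} We claim that every $i\in\mathcal I$ satisfies
\[
\lambda_-:=c_{\min}\ell_{\min}\ \le\ \lambda_i\ \le\ 2m^2c_{\max}\ell_{\max}=:\lambda_+ .
\]
Write $v=v_i$, and decompose it into cycle flows that agree with $v$ in sign on every link. Given $J'\subseteq J$, let $\gamma$ be the sum of the cycle flows contained in $J'$. Every other cycle uses a link outside $J'$, so $\|v-\gamma\|_\infty\le\sum_{f\notin J'}|v_f|$.

First let $J'$ be the links of fee zero. Then $\gamma^\top D_2\gamma=0$, so $\gamma$ is a combination of basis vectors $v_j$ with $\beta_j=0$. It is therefore $D_1$-orthogonal to $v$. By Cauchy--Schwarz and \eqref{eq:mass},
\[
\alpha_i^2\le(v-\gamma)^\top D_1(v-\gamma)\le\frac{\sum_e\xi_e}{c_{\min}^2}\cdot\frac{\|v\|_\ell^2}{\ell_{\min}^2}\le\frac{(\sum_e\xi_e)(\sum_e\eta_e)\beta_i^2}{\lambda_-^2}\le\frac{\beta_i^2}{\lambda_-^2}.
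\]
Next let $J'=F$. In the same way $\gamma$ is $D_2$-orthogonal to $v$. Since $\xi_e,\eta_e\ge1/(2m)$,
\[
\beta_i^2\le(v-\gamma)^\top D_2(v-\gamma)\le2m^2\ell_{\max}^2\Big(\sum_{e\in E}|v_e|\Big)^2\le2m^2\ell_{\max}^2\cdot2m^2c_{\max}^2\,\alpha_i^2=\lambda_+^2\alpha_i^2 .
\]
This proves the claim.

The norm $\||U_s|\|$ is at most the Frobenius norm of $U_s$. By \eqref{eq:svd}, that is at most $\sqrt m\min\{s/\lambda_-,\lambda_+/s\}$. So each of the ranges $s<\lambda_-/\sqrt m$ and $s>\sqrt m\lambda_+$ contributes at most $1$ to $\int\||U_s|\|\,ds/s$. The range between them has logarithmic length $\ln(2m^3\Delta)$, and there we use \eqref{eq:mid}. Since $|U|\le\frac2\pi\int|U_s|\,ds/s$ entrywise,
\[
2\||U|\|\le\frac4\pi\Big((1+2\ln n)\ln(2m^3\Delta)+2\Big)<6\ln n\,\ln(2m^3\Delta)=\kappa ,
\]
where we used $n,m\ge2$. Together with \eqref{eq:avg}, this contradicts \eqref{eq:sep}.
\end{proof}

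\subsection{Proof of Theorem~\ref{thm:stoch}}
\begin{proof}
For $x\in\R^V$ with sum zero, let $x^E$ and $x^F$ denote flows with divergence $x$ that are supported on $E$ and on $F$. Let $|x|_c$ be the least load of such an $x^E$, and let $|x|_\ell$ be the least fee of such an $x^F$. Define
\[
h(x,u)=(u^E-u^F)^\top H\,(x^E-x^F).
\]
By (i), $H$ annihilates $\Z_F$. Also by (i), $Hv$ vanishes on $E$ for every $v\in\Z$, because channels are free. Since $H$ is symmetric, $h$ does not depend on the choice of flows. By (iii) it is a positive semidefinite form, and by (i),
\begin{equation}\label{eq:h}
|h(x,u)|\le\kappa\,|x|_c\,|u|_\ell .
\end{equation}

\emph{Step 1: a single pair.} Write $b=b_{ij}$ and $\rho=\rho_{ij}$. We show that
\begin{equation}\label{eq:pair}
4\rho/\kappa\le h(b,b)\le2\kappa^2\rho .
\end{equation}
Fix $\mu>0$ and put $v=\mu(b^E-b^F)$. Let $p$ maximize $2\ip pv-p^\top Lp$ over $P/\kappa$. First order optimality gives $\max_{q\in P}\ip q{v-Lp}=\kappa\ip p{v-Lp}$. The flow $\mu b^F+Lp$ serves the payment with load at most $1$, and it differs from $Lp-v$ only on free links. So \eqref{eq:dual} gives $\OPT_{ij}(\mu)\le\kappa\ip p{v-Lp}$. Applying (iii) to $(v,-2p)$ gives $4\ip p{v-Lp}\le\mu^2h(b,b)$. This proves the left inequality.

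For the right one, put $\mu_k=2^kc_{\min}$ and $N=\lceil\log_2(4mn\Delta)\rceil$. By the definition of $\rho$, we can write $b=x_k+u_k$ with $|x_k|_c\le1/\mu_k$ and $|u_k|_\ell\le\rho\mu_k$. We may take $x_0=b$, by routing along one path. At most $mc_{\max}$ can leave $i$ through channels, so $\rho\ge\ell_{\min}/(4mc_{\max})$. Hence $|b|_\ell\le n\ell_{\max}\le\rho\mu_N$, and we may take $x_N=0$. By \eqref{eq:h},
\[
h(b,b)=\sum_{k=0}^{N-1}h(x_k+x_{k+1},\,u_{k+1}-u_k)\le\sum_{k=0}^{N-1}\kappa\cdot\frac3{2\mu_k}\cdot3\rho\mu_k=\frac92\kappa\rho N .
\]
Here $m\ge n\ge2$, so $N\le\frac54\log_2(2m^3\Delta)\le4\kappa/9$. This proves \eqref{eq:pair}.

Put $\Lambda=\E[h(a(t),a(t))]=\sum_{i\ne j}\sigma_{ij}^2h(b_{ij},b_{ij})$. Then $4\Psi/\kappa\le\Lambda\le2\kappa^2\Psi$.

\emph{Step 2: the algorithm.} Choose $a(t)^E$ and $a(t)^F$ linearly in $a(t)$. Use the notation of Appendix~B with the schedule $y^*(t)=a(t)^F$, and put $\tilde d=d(t-1)+(a(t)^E-a(t)^F,0)\in\mathcal S$. Then $d(t)-\tilde d=\delta(t)-(a(t)^E,0)$. Moreover $d(t)^\top Q(a(t)^E,0)=0$, because $H(\zeta(t)-z^*(t))+p(t)$ vanishes on $E$. Convexity and \eqref{eq:step} give
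\[
\Phi(t)+\theta\|y(t)\|_\ell\le\tfrac12\tilde d^\top Q\tilde d .
\]
The demand $a(t)$ has mean zero and is independent of $d(t-1)$, so the right side has expectation $\E\Phi(t-1)+\Lambda/2$. Summing over $t$, the average expected fee is at most $\Lambda/(2\theta)\le\kappa^3\Psi/(A-1)$.

\emph{Step 3: the converse.} Take any online algorithm with factor $A$. Let $x(t)$ be the divergence of its channel imbalances, and let $u(t)$ be the divergence of its on-chain flow in slot $t$. Then $|x(t)|_c\le A$ and $|u(t)|_\ell\le\|y(t)\|_\ell$. With $\tilde x=x(t-1)+a(t)$, we have $x(t)=\tilde x-u(t)$. If $|a(t)|_c\le A$, then \eqref{eq:h} gives
\[
h(\tilde x,\tilde x)-h(x(t),x(t))=h(\tilde x+x(t),u(t))\le3\kappa A\|y(t)\|_\ell .
\]
Otherwise the left side is at most $h(\tilde x,\tilde x)\le C|a(t)|_c^2$, for a constant $C$ that depends only on the network.

Now $\E\,h(\tilde x,\tilde x)=\E\,h(x(t-1),x(t-1))+\Lambda$, and $x(t)$ is bounded. Averaging over time and taking the infimum over algorithms,
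\[
\Lambda\le3\kappa A\,\Gamma(A)+C\,\E\big[\,|a(1)|_c^2\,;\ |a(1)|_c>A\,\big].
\]
The last term tends to zero as $A\to\infty$, because the variances are finite. Hence $\liminf_AA\,\Gamma(A)\ge\Lambda/(3\kappa)\ge\Psi/\kappa^2$.
\end{proof}
\end{document}
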